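# The First-Stage Barrier in Multi-Index Maximum Score Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a sign restriction on one index, a quadratically curved criterion delivers the cube-root rate in every dimension. We show that with $J\ge2$ indexes of $d$ covariates each, the same curvature leaves the curse of dimensionality intact. The minimax rate for the index coefficient is exactly $a_n/\log^2 n$, where $a_n=(\log n/n)^{s/(2s+Jd)}$ is the sup-norm rate of an $s$-smooth first-stage regression. If the criterion grows with exponent $\kappa\ge2$, the rate is $(a_n/\log^2n)^{1/(\kappa-1)}$. Thus the two-stage maximum score estimator is optimal up to logarithms. A version with a Chebyshev rectifier attains the exact rate, also under partial identification. The lower bound persists at a fixed distribution whose criterion has a nonsingular Hessian.

**Keywords:** maximum score, multi-index single crossing, minimax rate, curse of dimensionality, moment inequalities

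## 1 Introduction

Gao, Xu and Xu (2020, hereafter GXX) study models in which a regression function $h_0(x)=\mathbb E[Y\mid X=x]$, with $x=(x_1,\dots,x_J)\in\mathbb R^{Jd}$, is tied to a unit vector $\theta_0\in\mathbb R^d$ by a single-crossing restriction. Write
$$O^+_\theta:=\{x:x_j'\theta>0\ \forall j\},\qquad O^-_\theta:=\{x:x_j'\theta<0\ \forall j\}.$$
In its weak form, the restriction is
$$h_0\ge0\ \text{ on }O^+_{\theta_0},\qquad h_0\le0\ \text{ on }O^-_{\theta_0}.\tag{1}$$
It arises in panel multinomial choice (Gao and Li, 2020). With two ordered indexes, it also arises in binary choice with an interval-valued regressor (Manski and Tamer, 2002). The expected violation of (1) at $\theta$ is
$$R(\theta):=\mathbb E\Big[[h_0(X)]_+\mathbb 1\{X\in O_\theta^-\}+[-h_0(X)]_+\mathbb 1\{X\in O_\theta^+\}\Big].\tag{2}$$
The two-stage maximum score (TSMS) estimator of GXX minimizes the sample analog of $R$, with $h_0$ replaced by a nonparametric estimate.

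When $J=1$ the first stage is optional, because $R(\theta)$ is a constant minus $\mathbb E[Y\mathbb 1\{X'\theta>0\}]$. If $R$ grows quadratically, the estimator of Manski (1975) converges at rate $n^{-1/3}$ (Kim and Pollard, 1990). This rate does not depend on the dimension or on the smoothness of $h_0$. Smoothness of order $s$ improves it to $n^{-s/(2s+1)}$ (Horowitz, 1992).

When $J\ge2$ the two positive parts in (2) no longer combine. For this case GXX work with a quadratic expansion of $R$ and bound the error by the first-stage rate (their Lemmas 5 and 6). They obtain sharper bounds under a high-level condition. Chen, Gao and Wen (2025) report the one-dimensional rate $n^{-s/(2s+1)}$ for a ReLU version of the estimator. One might therefore expect that the first stage is only a device, and that a well-curved criterion always lets some estimator average its error away.

We ask whether this is so: *given the curvature of $R$, by how much can any estimator of $\theta_0$ outrun the first stage?* Put
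$$D:=Jd,\qquad a_n:=\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+D}},\qquad \varepsilon_n:=\frac{a_n}{\log^2n}.$$

First, under quadratic growth the minimax rate is $\varepsilon_n$, so the possible gain is exactly a factor $\log^2n$. The rate is slower than $n^{-1/3}$ whenever $Jd>s$. For two indexes of three covariates and $s=2$, it is $n^{-1/5}(\log n)^{-9/5}$. Under growth of order $\kappa$ the minimax rate is $\varepsilon_n^{1/(\kappa-1)}$. Without a growth condition, the minimax rate for $R(\hat\theta)$ is $\varepsilon_n$.

Second, one estimator attains all these rates without knowing $\kappa$. It is a TSMS estimator in which the positive part is replaced near zero by a Chebyshev polynomial. It also yields a set that covers the identified set and converges to it at the same rate.

Third, the obstacle is not produced by drifting sequences of distributions. For every estimator and every $r_n=o(\varepsilon_n)$, there is a single distribution with a nonsingular Hessian at which the error is not $O_p(r_n)$. A one-dimensional rate for $J\ge2$ must therefore rest on more than smoothness and the curvature of $R$.

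Our results relate to three lines of work. Chen and Lee (2019) remove the curse of dimensionality from sign restrictions that are logical equivalences. We show that this is impossible for the implications (1). Chen and Gao (2025) show that rates for integrals over submanifolds depend only on the codimension. The Hessian of $R$ is such an integral, but its domain is an unknown and possibly irregular subset of a hyperplane. Finally, dimension-dependent rates are known for general conditional moment inequalities (Armstrong and Chan, 2016; Chetverikov, 2018). Those rates come from violations concentrated on small sets, whereas our inequalities bind on a fixed fraction of a hyperplane.

The techniques also have precedents. Polynomial approximation and moment matching for nonsmooth functionals are due to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Our use of a pilot estimator and clipping follows Han, Jiao and Mukherjee (2020). Moment matching at an endpoint comes from the positivity tests of Juditsky and Nemirovski (2002); see also Blanchard, Carpentier and Gutzeit (2018). One-sided polynomial approximation appears in Kanade and Thaler (2014). The bounds in this literature for Hölder balls have logarithmic gaps. We avoid such a gap by combining first stages of different resolutions in the manner of Smolyak (1963). Passing from a minimax bound to a fixed distribution follows the idea of individual lower rates (Györfi et al., 2002, Chapter 3).

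## 2 TSMS with a Chebyshev Rectifier

### 2.1 Model Setup

Fix $J\ge2$, $d\ge2$, $s>0$, $L\ge1$ and $\mu\ge0$. Let
$$\mathcal X:=[-1,1]^d\times\big(\mu e_1+[-1,1]^d\big)^{J-1},$$
where $e_1,e_2,\dots$ are the coordinate vectors. The case $\mu=0$ is the centered cube. For $\mu\ge2$ and $\theta$ near $e_1$, only the first index changes sign.

Let $\|\cdot\|_s$ be the Hölder norm on $\mathcal X$. It is the sum of the sup norms of all derivatives of order below $s$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest of them.

**Assumption 1.**

- (a) $(Y_i,X_i)_{i=1}^n$ is i.i.d. with $|Y_i|\le1$.
- (b) $X_i$ has a density $p$ on $\mathcal X$ with $L^{-1}\le2^Dp\le L$.
- (c) $\|h_0\|_s\le L$.
- (d) The identified set $\Theta_0:=\{\theta\in\mathbb S^{d-1}:R(\theta)=0\}$ is nonempty.

The set $\Theta_0$ is closed and consists of the vectors that satisfy (1).

**Assumption 2.** For given $\kappa\ge2$ and $c_0>0$, $R(\theta)\ge c_0\operatorname{dist}(\theta,\Theta_0)^\kappa$ for all $\theta\in\mathbb S^{d-1}$.

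This is a polynomial minorant condition, as in Chernozhukov, Hong and Tamer (2007). A nonsingular Hessian corresponds to $\kappa=2$. We allow other exponents because quadratic growth is not automatic. For example, if $h_0(x)\propto\sum_jx_j'\theta_0$, a violation requires all $J$ indexes to be $O(\|\theta-\theta_0\|)$, so $R(\theta)=O(\|\theta-\theta_0\|^{J+1})$.

Let $\mathcal P$ be the class of distributions satisfying Assumption 1. Let $\mathcal P_\kappa$ add Assumption 2, and let $\mathcal P^*_\kappa$ further require $\Theta_0=\{\theta_0\}$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the distribution. Throughout, $n$ is sufficiently large.

### 2.2 The Estimator

We begin with the idea. To locate $\Theta_0$ we do not need an accurate estimate of $[h_0]_+$. We need a penalty that is nearly zero where $h_0\le0$ and *at least* of order $h_0$ elsewhere, since overcharging a violation does no harm. The Chebyshev polynomial $T_k$ has this shape. Let
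$$G(t):=T_k(1+2t)=2^{2k-1}\prod_{m=1}^k(t-t_m),\qquad t_m:=\tfrac12\Big(\cos\tfrac{(2m-1)\pi}{2k}-1\Big).$$
We have $|T_k|\le1$ on $[-1,1]$, $T_k(1)=1$ and $T_k'(1)=k^2$, and $T_k$ is convex on $[1,\infty)$. Hence
$$|G|\le1\ \text{ on }[-1,0],\qquad G(t)\ge1+2k^2t\ \text{ for }t\ge0.\tag{3}$$
Once a pilot estimate has confined $h_0(x)$ to a window of width $a_n$, this polynomial resolves its sign down to $a_n/k^2$. Estimating $G$ inflates the variance by $e^{O(k)}$. The second stage can average that away for $k$ of order $\log n$.

We now define the estimator. Let $q:=\lceil(n/\log n)^{1/(2s+D)}\rceil$. The *level-$\ell$ fit* partitions $\mathcal X$ into $(2^\ell q)^D$ equal cubes. In each cube it regresses $Y$ on the polynomials of degree below $s$, and it is set to zero if the design there is singular.

Fix an integer $K_0$ with $12\cdot2^{-sK_0/2}\le1-2^{-s/2}$. Let $k$ be the largest integer such that
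$$\Gamma:=2^{(10+2K_0+DK_0)k}\le q^{\min(s,1)}.$$
Then $k\asymp\log n$. For a large constant $A$, put
$$K:=K_0k,\qquad M:=Aa_n,\qquad\bar\varepsilon:=M/k^2\asymp\varepsilon_n.$$

Split the sample into three parts of equal size, discarding remainders. The first part gives a level-0 pilot $\tilde h$. The second is divided into $k$ equal folds, and $\hat h_{m\ell}$ denotes the level-$\ell$ fit on fold $m$. Define
$$\hat\Delta_{m0}:=\frac{\hat h_{m0}}M-t_m,\qquad\hat\Delta_{m\ell}:=\frac{\hat h_{m\ell}-\hat h_{m,\ell-1}}M\quad(1\le\ell\le K),$$
$$\hat G:=2^{2k-1}\sum_{\ell_1+\dots+\ell_k\le K}\ \prod_{m=1}^k\hat\Delta_{m\ell_m}.\tag{4}$$
The constraint in (4) allows a few factors to use very fine partitions, which removes the bias. It prevents many factors from doing so at once, which controls the variance. The estimated rectifier is
$$\hat r_+(x):=\begin{cases}[\tilde h(x)]_+,&|\tilde h(x)|>M/2,\\ \bar\varepsilon\cdot\max\{-\Gamma,\min\{\hat G(x),\Gamma\}\},&|\tilde h(x)|\le M/2.\end{cases}$$
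Define $\hat r_-$ in the same way from the outcomes $-Y_i$.

With $\mathbb P_n$ the empirical measure of the third part, let
$$\hat R(\theta):=\mathbb P_n\big[\hat r_+\mathbb 1_{O^-_\theta}+\hat r_-\mathbb 1_{O^+_\theta}\big],\qquad\hat\theta\in\arg\min_{\theta\in\mathbb S^{d-1}}\hat R(\theta).$$
For a large constant $B$, the set estimator is
$$\hat\Theta:=\big\{\theta:\ \hat R(\theta)\le\hat R(\vartheta)+B\bar\varepsilon\,(\|\theta-\vartheta\|+\bar\varepsilon)\ \ \forall\vartheta\in\mathbb S^{d-1}\big\}.$$
It contains $\hat\theta$. The constants $A$ and $B$ depend only on $(J,d,s,L,\mu)$.

### 2.3 Asymptotic Theory

Let $\mathcal F$ be generated by the first part of the sample and the covariates of the second part. The first lemma collects standard properties of the fits.

**Lemma 1.** *For $A$ large enough there is an event $\mathcal E\in\mathcal F$ with $\inf_{\mathcal P}\Pr(\mathcal E)\to1$ on which $\|\tilde h-h_0\|_\infty\le M/4$ and, for all $x$, $m\le k$ and $\ell\le K$,*
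$$\big|\mathbb E[\hat h_{m\ell}(x)\mid\mathcal F]-h_0(x)\big|\le M2^{-s(\ell+1)-1},\qquad\operatorname{Var}(\hat h_{m\ell}(x)\mid\mathcal F)^{1/2}\le M2^{\ell D/2-1}.$$

The second lemma shows that the estimated rectifier has the one-sided accuracy described above. Write $\bar r_\pm:=\mathbb E[\hat r_\pm\mid\mathcal F]$.

**Lemma 2.** *On $\mathcal E$:*

- (i) *$\bar r_\pm\ge\frac12[\pm h_0]_+-3\bar\varepsilon$ everywhere, and $\bar r_\pm\le3\bar\varepsilon$ wherever $\pm h_0\le0$.*
- (ii) *$|\hat r_\pm|\le2[\pm h_0]_++\bar\varepsilon\Gamma$ and $|\hat r_\pm-\bar r_\pm|\le2\bar\varepsilon\Gamma$.*
- (iii) *Given $\mathcal F$, the restrictions of $(\hat r_+,\hat r_-)$ to distinct level-0 cubes are independent.*

The third lemma shows that the noise averages out, so that only the bias $\bar\varepsilon$ remains.

**Lemma 3.** *For $B$ large enough, with probability tending to one uniformly over $\mathcal P$,*
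$$\hat R(\theta)-\hat R(\vartheta)\ge\tfrac14R(\theta)-B\bar\varepsilon\,(\|\theta-\vartheta\|+\bar\varepsilon)\qquad\forall\theta\in\mathbb S^{d-1},\ \vartheta\in\Theta_0.$$

**Theorem 1 (Rate of Convergence).** *The following hold with probability tending to one, uniformly over the stated class.*

- (i) *Over $\mathcal P$: $\Theta_0\subseteq\hat\Theta$ and $R(\hat\theta)\le C\varepsilon_n$.*
- (ii) *Over $\mathcal P_\kappa$: the Hausdorff distance between $\hat\Theta$ and $\Theta_0$ is at most $C\varepsilon_n^{1/(\kappa-1)}$. In particular, over $\mathcal P_\kappa^*$,*
$$\|\hat\theta-\theta_0\|\le C\varepsilon_n^{1/(\kappa-1)}.$$
- (iii) *For the sample-split plug-in TSMS estimator, which takes $\hat r_\pm=[\pm\tilde h]_+$ and $\bar\varepsilon=M$, both statements hold with $a_n$ in place of $\varepsilon_n$.*

## 3 Lower Bounds for All Estimators

We again start with the idea. Write $u:=x_{11}$ and $v:=x_{12}$, and let $z$ collect all coordinates of $x$ other than $u$. Let
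$$\theta_\tau:=\frac{e_1+\tau e_2}{\sqrt{1+\tau^2}}.$$
Consider a region where indexes $2,\dots,J$ are positive. There the function $u+\tau v+\zeta(x)$ satisfies (1) at $\theta_\tau$ for *any* slack $\zeta\ge0$. With one index, slack on the hyperplane $u+\tau v=0$ would be forbidden.

If $\zeta$ vanishes on most of that hyperplane and its neighbors, then $R$ grows quadratically. We measure the exceptional part by
$$N(\zeta):=\sup_{|\tau|\le1,\ t\in\mathbb R}\operatorname{Leb}\{z:\ (t-\tau v,z)\in\mathcal X,\ \zeta(t-\tau v,z)\ne0\}.$$
The next lemma shows that a smooth slack with small $N$ can conceal a change in $\tau$ of order $\varepsilon_n$. Let $P_h$ be the distribution under which $X$ is uniform on $\mathcal X$ and $Y\in\{-1,1\}$ has conditional mean $h$.

**Lemma 4.** *For each $\eta\in(0,1)$ there is $c_\eta>0$ such that, with $\alpha:=c_\eta\varepsilon_n$, there are random $C^\infty$ functions $\zeta^+,\zeta^-\ge0$ with the following properties.*

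- (i) *$\|\zeta^\pm\|_s\le\eta$.*
- (ii) *$N(\zeta^\pm)\le\eta$ with probability tending to one.*
- (iii) *For nonrandom functions $|g|\le1/2$ and $|f|\le1$, put $h^\pm:=g+f\cdot(\pm\alpha v+\zeta^\pm)$. The total variation distance between the mixtures $\mathbb EP_{h^+}^n$ and $\mathbb EP^n_{h^-}$ tends to zero, uniformly in $(g,f)$.*

**Theorem 2 (Minimax Lower Bound).** *Let $\kappa\ge2$, and let $c_0$ be sufficiently small. There is $c>0$ such that the following hold for all large $n$, with infima over all estimators.*

- (i) $\displaystyle\inf_{\tilde\theta}\sup_{\mathcal P^*_\kappa}\Pr\big(\|\tilde\theta-\theta_0\|\ge c\,\varepsilon_n^{1/(\kappa-1)}\big)\ge1/3.$
- (ii) $\displaystyle\inf_{\tilde\theta}\sup_{\mathcal P}\Pr\big(R(\tilde\theta)\ge c\,\varepsilon_n\big)\ge1/3.$
- (iii) *For $\kappa=2$ and $\mu=0$, part (i) remains true if we also require that $h_0$ be $C^\infty$, satisfy (1) strictly, vanish where all indexes vanish, and have an everywhere positive derivative in the direction $\mathbf 1_J\otimes\theta_0$.*

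Theorems 1 and 2 match, including the logarithms. Part (iii) shows that the conclusion holds within Assumptions 4 and 5 of GXX.

GXX observe that Manski's estimator has no counterpart for $J\ge2$. Theorem 2 makes this a statement about all procedures. An estimator that obtained a uniform polynomial rate from a bounded density and quadratic growth alone, as Manski's does, would contradict part (i) for small $s$.

We next fix the distribution.

**Theorem 3 (Lower Bound at a Fixed Distribution).** *Let $s>1$, and let $c_0$ be sufficiently small. For every sequence of estimators $\tilde\theta_n$ and every positive sequence $r_n=o(\varepsilon_n)$, there is $P\in\mathcal P_2^*$, not depending on $n$, such that*
$$\limsup_{n\to\infty}P^n\big(\|\tilde\theta_n-\theta_0\|\ge r_n\big)\ge1/3.$$
*In smooth local coordinates $\gamma\in\mathbb R^{d-1}$ around $\theta_0$, its criterion satisfies $R=\gamma'V\gamma+o(\|\gamma\|^2)$ with $V$ positive definite. If $\mu\ge2$, then in addition (1) holds strictly, and the derivative of $h_0$ in the direction $\mathbf 1_J\otimes\theta_0$ is bounded away from zero.*

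Applying the theorem to $\sqrt{r_n\varepsilon_n}$ shows that the error is not $O_p(r_n)$.

One case lies outside these lower bounds. Suppose that the support covers the set where all $J$ indexes vanish, *and* that the slope of $h_0$ on that set is bounded below by a fixed constant. Then (1) implies an informative moment equality, which the growth of $R$ does not measure. We make no claim about that smaller class.

## 4 Conclusion

With one index, curvature of the maximum score criterion guarantees a dimension-free rate. With two or more, it guarantees only the first-stage rate divided by $\log^2n$. The plug-in TSMS estimator is therefore nearly optimal under curvature, and its dependence on $Jd$ cannot be removed.

The Chebyshev version serves to determine the exact rate. Its tuning assumes known smoothness, and its constants are far too conservative for practical use.

## References

Armstrong, T. B., and H. P. Chan (2016): "Multiscale adaptive inference on conditional moment inequalities," *Journal of Econometrics*, 194.

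Blanchard, G., A. Carpentier, and M. Gutzeit (2018): "Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$," *Electronic Journal of Statistics*, 12.

Cai, T. T., and M. G. Low (2011): "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Annals of Statistics*, 39.

Chen, L.-Y., and S. Lee (2019): "Breaking the curse of dimensionality in conditional moment inequalities for discrete choice models," *Journal of Econometrics*, 210.

Chen, X., and W. Y. Gao (2025): "Thin sets are not equally thin: Minimax learning of submanifold integrals," arXiv:2507.12673.

Chen, X., W. Y. Gao, and L. Wen (2025): "ReLU-based and DNN-based generalized maximum score estimators," arXiv:2511.19121.

Chernozhukov, V., H. Hong, and E. Tamer (2007): "Estimation and confidence regions for parameter sets in econometric models," *Econometrica*, 75.

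Chetverikov, D. (2018): "Adaptive tests of conditional moment inequalities," *Econometric Theory*, 34.

Gao, W. Y., and M. Li (2020): "Identification of semiparametric panel multinomial choice models with infinite-dimensional fixed effects," arXiv:2009.00085.

Gao, W. Y., S. Xu, and K. Xu (2020): "Two-stage maximum score estimator," arXiv:2009.02854.

Györfi, L., M. Kohler, A. Krzyżak, and H. Walk (2002): *A Distribution-Free Theory of Nonparametric Regression*, Springer.

Han, Y., J. Jiao, and R. Mukherjee (2020): "On estimation of $L_r$-norms in Gaussian white noise models," *Probability Theory and Related Fields*, 177.

Horowitz, J. L. (1992): "A smoothed maximum score estimator for the binary response model," *Econometrica*, 60.

Juditsky, A., and A. Nemirovski (2002): "On nonparametric tests of positivity/monotonicity/convexity," *Annals of Statistics*, 30.

Kanade, V., and J. Thaler (2014): "Distribution-independent reliable learning," *Conference on Learning Theory*.

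Kim, J., and D. Pollard (1990): "Cube root asymptotics," *Annals of Statistics*, 18.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999): "On estimation of the $L_r$ norm of a regression function," *Probability Theory and Related Fields*, 113.

Manski, C. F. (1975): "Maximum score estimation of the stochastic utility model of choice," *Journal of Econometrics*, 3.

Manski, C. F., and E. Tamer (2002): "Inference on regressions with interval data on a regressor or outcome," *Econometrica*, 70.

Smolyak, S. A. (1963): "Quadrature and interpolation formulas for tensor products of certain classes of functions," *Soviet Mathematics Doklady*, 4.

## Appendix: Proofs

The definitions in Section 2.2 imply
$$q^{-s}\asymp a_n,\qquad nq^{-D}\asymp q^{2s}\log n,\qquad2^{KD}\le\Gamma\le q^{\min(s,1)},\qquad\bar\varepsilon\Gamma\le1,\qquad n\bar\varepsilon^2\ge\frac{c\,q^D}{\log^3n}.\tag{5}$$

### A.1 Proof of Lemma 1

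Consider a level-$\ell$ cube $I$ and a subsample of size $n'$, which is either a fold or the first part. Let $\phi_I$ be the vector of monomials of degree below $s$, in the coordinates that map $I$ onto $[-1,1]^D$. Set $\phi_I=0$ outside $I$. Put $n_\ell:=n'(2^\ell q)^{-D}$. By (5), $n_\ell\ge cq^{2s}2^{-\ell D}\ge cq^s$.

By Assumption 1(b), the mean of $n_\ell^{-1}\sum_i\phi_I(X_i)\phi_I(X_i)'$ has eigenvalues in $[c,C]$. By Bernstein's inequality applied to each entry, the matrix itself has eigenvalues in $[c/2,2C]$, except with probability $Ce^{-cq^s}$. There are polynomially many cubes, levels and folds, so this holds for all of them with probability tending to one.

On that event, $I$ contains $O(n_\ell)$ observations. The fit at $x\in I$ is linear in their outcomes, has weights $O(1/n_\ell)$, and reproduces polynomials of degree below $s$. By Taylor's theorem, its conditional bias is at most $C(2^\ell q)^{-s}\le Ca_n2^{-s\ell}$. Its conditional variance is at most $C/n_\ell\le Ca_n^22^{\ell D}$.

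For the pilot, $n_0\asymp q^{2s}\log n$. Conditionally on the covariates, Hoeffding's inequality and a union bound give
$$\max_I\Big\|n_0^{-1}\sum_i\phi_I(X_i)(Y_i-h_0(X_i))\Big\|\le C\sqrt{\log n/n_0}\le Ca_n$$
with probability tending to one. Hence $\|\tilde h-h_0\|_\infty\le Ca_n$. Taking $A$ large proves the lemma. ∎

### A.2 Proof of Lemma 2

Part (iii) holds because the partitions are nested and the outcomes in the second part are independent given $\mathcal F$. For (i) and (ii), it suffices by symmetry to treat $\hat r_+$.

Suppose first that $|\tilde h(x)|>M/2$. Then $\tilde h(x)$ and $h_0(x)$ have the same sign, and
$$\tfrac23[h_0(x)]_+\le\hat r_+(x)=\bar r_+(x)\le2[h_0(x)]_+.$$
This gives both claims.

Now suppose that $|\tilde h(x)|\le M/2$, so that $|h_0(x)|\le M$. Part (ii) follows from the clipping. For part (i), define
$$\Delta_{m\ell}:=\mathbb E[\hat\Delta_{m\ell}(x)\mid\mathcal F]\quad(\ell\le K),\qquad\Delta_{m,K+1}:=\frac{h_0(x)-\mathbb E[\hat h_{mK}(x)\mid\mathcal F]}M.$$
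Then $\sum_{\ell=0}^{K+1}\Delta_{m\ell}=h_0(x)/M-t_m$, and Lemma 1 gives $|\Delta_{m\ell}|\le3\cdot2^{-s\ell}$.

Expand the product that defines $G(h_0(x)/M)$ using these sums. Since the folds are conditionally independent, the terms with $\ell_1+\dots+\ell_k\le K$ add up to $\mathbb E[\hat G(x)\mid\mathcal F]$. The remaining terms have total absolute value at most
$$12^k\sum_{\ell_1+\dots+\ell_k>K}2^{-s(\ell_1+\dots+\ell_k)}\le12^k\,2^{-sK/2}\,(1-2^{-s/2})^{-k}\le1,$$
by the choice of $K_0$.

By Lemma 1, the conditional $L^2$ norm of $\hat\Delta_{m\ell}(x)$ is at most $4\cdot2^{\ell D/2}$. The sum (4) has $\binom{K+k}k\le2^{K+k}$ terms. Independence and Minkowski's inequality give
$$\mathbb E[\hat G(x)^2\mid\mathcal F]^{1/2}\le4^k\cdot2^{K+k}\cdot4^k\,2^{KD/2}=\Gamma^{1/2}.$$
Clipping changes $\hat G$ by at most $\hat G^2/\Gamma$, so it changes the conditional mean by at most 1. Therefore
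$$|\bar r_+(x)-\bar\varepsilon\,G(h_0(x)/M)|\le2\bar\varepsilon.$$
By (3), $|\bar r_+(x)|\le3\bar\varepsilon$ if $h_0(x)\le0$, and $\bar r_+(x)\ge2h_0(x)-\bar\varepsilon$ if $h_0(x)>0$. ∎

### A.3 Proof of Lemma 3

Work on $\mathcal E$, conditionally on $\mathcal F$. Write $Pf$ for the integral of $f$ against the law of $X$. Fix distinct $\theta\in\mathbb S^{d-1}$ and $\vartheta\in\Theta_0$, and put $t:=\|\theta-\vartheta\|$. Then $\hat R(\theta)-\hat R(\vartheta)=\mathbb P_nf$, where
$$f:=\hat r_+\big(\mathbb 1_{O^-_\theta}-\mathbb 1_{O^-_\vartheta}\big)+\hat r_-\big(\mathbb 1_{O^+_\theta}-\mathbb 1_{O^+_\vartheta}\big).$$
This function vanishes outside the union of slabs $W:=\bigcup_j\{|x_j'\vartheta|\le Ct\}$. We have $P(W)\le Ct$, and $P(W\cap I)\le Cq^{1-D}t$ for each level-0 cube $I$.

*Mean.* Since $\vartheta\in\Theta_0$, we have $\pm h_0\le0$ on $O^\mp_\vartheta$. Apply the lower bound of Lemma 2(i) on $O_\theta^\mp\setminus O_\vartheta^\mp$ and the upper bound on $O_\vartheta^\mp\setminus O_\theta^\mp$. This gives
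$$\mathbb E[Pf\mid\mathcal F]\ge\tfrac12R(\theta)-C\bar\varepsilon t.$$

*First-stage noise.* By Lemma 2(ii) and (iii), $Pf-\mathbb E[Pf\mid\mathcal F]$ is a sum over level-0 cubes of independent centered variables. The variable for cube $I$ is bounded by $4\bar\varepsilon\Gamma P(W\cap I)$. Since $\sum_IP(W\cap I)^2\le Cq^{1-D}t^2$, Hoeffding's inequality shows that the sum is below $-\bar\varepsilon t$ with probability at most
$$\exp(-cq^{D-1}/\Gamma^2)\le e^{-cq}.$$
Here we used $D\ge4$ and $\Gamma\le q$.

*Second-stage noise.* Condition also on the outcomes of the second part. By Lemma 2(ii), $|f|$ is at most twice the integrand of $R(\theta)$ plus $2\bar\varepsilon\Gamma\mathbb 1_W$. Put $y:=\frac14R(\theta)+\bar\varepsilon(t+\bar\varepsilon)$. By (5), $|f|\le4$ and
$$Pf^2\le8R(\theta)+C\bar\varepsilon^2\Gamma^2t\le C\Gamma y.$$
By Bernstein's inequality, $\mathbb P_nf<Pf-y$ has probability at most
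$$\exp(-cny/\Gamma)\le\exp(-cn\bar\varepsilon^2/q)\le e^{-cq}.$$

*Uniformity.* The claimed inequality thus holds for each fixed pair, except with probability $2e^{-cq}$. Take $1/n$-nets of $\mathbb S^{d-1}$ and of $\Theta_0$, the latter contained in $\Theta_0$. Each has $O(n^d)$ points, so a union bound covers all pairs of net points.

Moving a net point $\theta$ by at most $1/n$ changes $R$ by at most $C/n=o(\bar\varepsilon^2)$. It changes $\hat R$ by at most $6\,\mathbb P_n(W_\theta)$, where $W_\theta:=\bigcup_j\{|x_j'\theta|\le C/n\}$. Since $P(W_\theta)\le C/n$, Bernstein's inequality gives $\mathbb P_n(W_\theta)\le\bar\varepsilon^2$ at all net points, except with probability $Cn^de^{-cn\bar\varepsilon^2}$. Enlarging $B$ completes the proof. ∎

### A.4 Proof of Theorem 1

Work on the event of Lemma 3. Since $R\ge0$, the lemma gives $\Theta_0\subseteq\hat\Theta$.

Let $\theta\in\hat\Theta$, and let $\vartheta$ be a nearest point of $\Theta_0$, at distance $t\le2$. Lemma 3 and the definition of $\hat\Theta$ give
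$$R(\theta)\le8B\bar\varepsilon(t+\bar\varepsilon),$$
which proves (i). Under Assumption 2, either $t\le\bar\varepsilon$ or $c_0t^{\kappa-1}\le16B\bar\varepsilon$. Since $\kappa\ge2$, this proves (ii).

For (iii), the functions $[\pm\tilde h]_+$ satisfy Lemma 2 with $\bar\varepsilon=M$ and $\Gamma=1$. The proof of Lemma 3 uses only Lemma 2, the bound $\Gamma\le q$ and the last two relations in (5). All of these continue to hold. ∎

### A.5 Proof of Lemma 4

We use a variant of the priors of Juditsky and Nemirovski (2002) in which both measures are nearly point masses.

**Lemma 5.** *Let $k\ge1$, $\beta\in(0,1)$ and $0<\rho\le\beta/(16k^2)$. There are probability measures $\nu_+$ on $[\rho,1]$ and $\nu_-$ on $[-\rho,1]$ that have the same first $k$ moments and satisfy $\nu_\pm(\{\pm\rho\})\ge1-\beta$.*

*Proof.* Let $\phi$ be a polynomial of degree at most $k$, and let $\|\phi\|$ be its sup norm on $[\rho,1]$. Markov's inequality for polynomials states that $\|\phi'\|\le2k^2\|\phi\|/(1-\rho)$, which is at most $4k^2\|\phi\|$. Iterating it and expanding around $\rho$ gives
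$$|\phi(-\rho)-\phi(\rho)|\le(e^{8\rho k^2}-1)\|\phi\|\le\beta\|\phi\|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi=\chi_+-\chi_-$ on $[\rho,1]$, of total variation at most $\beta$, with $\int\phi\,d\chi=\phi(-\rho)-\phi(\rho)$ for all such $\phi$. Taking $\phi=1$ shows that $\chi_+$ and $\chi_-$ have equal mass. Add a unit mass at $\pm\rho$ to $\chi_\pm$ and normalize to obtain $\nu_\pm$. ∎

*Construction.* Let $b:=a_n^{1/s}$, so that $nb^Da_n^2=\log n$. Take a smooth $\psi\ge0$ supported in $[-1,1]^D$ with $\sum_{m\in\mathbb Z^D}\psi(\cdot-m)=1$. Put $\psi_m(x):=\psi(x/b-m)$, and keep the $O(b^{-D})$ indices whose supports meet $\mathcal X$. Let $\sigma_m\in\{-1,0,1\}$ be the sign of the $v$-coordinate of $m$. Then $\sigma_mv\ge0$ on the support of $\psi_m$.

In this proof, set
$$k:=\lfloor C_2\log n\rfloor,\qquad\rho:=\frac{\beta}{16(C_2\log n)^2},\qquad H:=\beta a_n,\qquad\alpha:=\rho H=\frac{\beta^2\varepsilon_n}{16C_2^2}.$$
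The constant $C_2$ will be chosen large, and $\beta$ small depending on $\eta$. Define
$$F_\xi:=\alpha\sum_{\sigma_m=0}\psi_m+H\sum_{\sigma_m\ne0}\xi_m\,\sigma_mv\,\psi_m.$$
Under hypothesis $\pm$, draw the $\xi_m$ independently from $\nu_{\pm\sigma_m}$, and put
$$\zeta^\pm:=F_\xi\mp\alpha v=\alpha(1\mp v)\sum_{\sigma_m=0}\psi_m+H\sum_{\sigma_m\ne0}(\xi_m\mp\sigma_m\rho)\,\sigma_mv\,\psi_m.$$
Every term on the right is nonnegative.

*Part (i).* The supports have bounded overlap and $H=\beta b^s$, so $\|\zeta^\pm\|_s\le C\beta$.

*Part (ii).* Call $m$ active if $\sigma_m=0$ or $\xi_m\ne\pm\sigma_m\rho$. The function $\zeta^\pm$ vanishes outside the supports of the active indices. Indices with $\sigma_m\ne0$ are active independently, each with probability at most $\beta$.

Only $|t|\le2$ matters in the definition of $N$. Within $\mathcal X$, each hyperplane $\{u+\tau v=t\}$ lies in a slab $\{|u+\tau'v-t'|\le2b\}$, where $(\tau',t')$ ranges over a grid of $O(b^{-2})$ points. Each slab meets $O(b^{1-D})$ supports, of which $O(b^{2-D})$ have $\sigma_m=0$.

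By Hoeffding's inequality and a union bound, with probability tending to one every slab meets at most $C\beta b^{1-D}$ active supports. Each support projects onto a $z$-set of measure at most $(2b)^{D-1}$. Hence $N(\zeta^\pm)\le C\beta$. Choosing $\beta$ small gives (i) and (ii).

*Part (iii).* Under both hypotheses the regression function is $g+fF_\xi$, and only the law of $\xi$ differs. With probability tending to one, each support contains at most $Cnb^D$ sample points. Condition on such covariates.

Change the laws of the $\xi_m$ one at a time. By the triangle inequality and convexity of total variation, it suffices to bound the effect of one change with all other coordinates fixed. The regression function is then $g_1+\xi_m\varphi$, where $|g_1|\le3/4$, $|\varphi|\le H$, and $\varphi$ vanishes outside one support.

The likelihood ratio with respect to $g_1$ is
$$\prod_i(1+\xi_mZ_i)=\sum_{r\ge0}\xi_m^rS_r,\qquad Z_i:=\frac{Y_i\varphi(X_i)}{1+Y_ig_1(X_i)},$$
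where $S_r$ is the $r$th elementary symmetric polynomial in the $Z_i$. Under $g_1$, the $Z_i$ are independent with mean zero and variance $\varphi(X_i)^2/(1-g_1(X_i)^2)$. Thus
$$\Lambda:=\sum_i\mathbb EZ_i^2\le Cnb^Da_n^2=C_1\log n.$$
The $S_r$ are orthogonal, and $\mathbb ES_r^2\le\Lambda^r/r!$. The moments of $\nu_+$ and $\nu_-$ agree up to order $k$ and differ by at most 2 afterwards. By the Cauchy–Schwarz inequality, the total variation caused by this change is at most
$$\Big(\sum_{r>k}\frac{\Lambda^r}{r!}\Big)^{1/2}\le\big(e^{e\Lambda-k}\big)^{1/2}\le n^{-2},$$
for $C_2:=eC_1+5$. There are $O(b^{-D})=o(n)$ changes in total, which proves (iii). ∎

### A.6 Lemma on the Growth of the Criterion

For bounded $h$, let $R_h$ denote (2) with $h_0=h$ and $X$ uniform. Note that $|R_h-R_{h'}|\le\mathbb E|h-h'|$, and that $R_h\ge R_{h\mathbb 1_E}$ for every set $E$. Put $\bar x:=(x_{12},\dots,x_{1d})$ and
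$$E_\pm:=\{x\in\mathcal X:\ |u|\le\tfrac14,\ \ x_{j1}\ge\tfrac34\ \forall j\ge2,\ \ \pm x_{22}\ge\tfrac12\}.$$

**Lemma 6.** *There are $c_1>0$ and $0<\eta_0\le\min\{1/16,1/(4J)\}$ with the following property. Suppose $|\tau|\le\eta_0$ and $N(\zeta)\le\eta_0$. Let $E$ be $E_+$ or $E_-$, and let $g:=(u+\tau v)\mathbb 1_{E\cap\{\zeta=0\}}$. Then*
$$R_g(\theta)\ge c_1\|\theta-\theta_\tau\|^2\qquad\forall\theta\in\mathbb S^{d-1}.$$

*Proof.* Suppose first that $\theta$ is a positive multiple of
$$e_1+\tau e_2+(0,\gamma),\qquad\gamma\in\mathbb R^{d-1},\ \ \|\gamma\|_1\le1/8.\tag{6}$$
Then $\|\theta-\theta_\tau\|\le\|\gamma\|$, and indexes $2,\dots,J$ are positive on $E$.

Put $t:=u+\tau v$. A point of $E\cap\{\zeta=0\}$ with $-\bar x'\gamma<t<0$ contributes $|t|$ to the integrand of $R_g(\theta)$. On this range of $t$, the constraint $|u|\le1/4$ holds automatically. Integrating over the $z$-projection of $E$ gives
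$$2^DR_g(\theta)\ge\int\tfrac12[\bar x'\gamma]_+^2\,dz-N(\zeta)\int_{-\|\gamma\|_1}^0|t|\,dt\ge(c-d\eta_0/2)\|\gamma\|^2.$$
This suffices if $\eta_0$ is small.

All remaining $\theta$ lie outside a fixed neighborhood of $e_1$. The function $R_{u\mathbb 1_E}$ is continuous, and we claim that it is positive at every $\theta\ne e_1$. Take $x_2=\dots=x_J=x_*$ in the interior of the allowed range, with $x_*'\theta\ne0$. Let $x_1$ be a small positive multiple of $\operatorname{sign}(x_*'\theta)(\theta-e_1)$. All indexes then have the sign of $x_*'\theta$, while $u$ has the opposite sign. The same holds in a neighborhood of this point, which proves the claim.

By compactness, $R_{u\mathbb 1_E}\ge c$ on the remaining $\theta$. Since $\mathbb E|g-u\mathbb 1_E|\le2\eta_0$, the lemma follows for small $\eta_0$. ∎

### A.7 Proof of Theorem 2

Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,1/4]$ and to 1 on $[1/2,\infty)$. Put $w(x):=\prod_{j\ge2}\omega(x_{j1})$. Apply Lemma 4 with $\eta=\eta_0$. For $\delta\in[\alpha,\eta_0]$, define
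$$h^\pm:=\lambda w\Big\{\omega(x_{22})\Big[\frac\alpha\delta(u\pm\delta v)+\zeta^\pm\Big]+\omega(-x_{22})(u+\delta)\Big\}.$$
For a small constant $\lambda>0$, these functions satisfy $\|h^\pm\|_s\le L$ and have the form required in Lemma 4(iii).

*Restriction (1).* Wherever $w>0$, indexes $2,\dots,J$ are positive at $\theta_{\pm\delta}$. Hence $h^\pm=0$ on $O^-_{\theta_{\pm\delta}}$. On $O^+_{\theta_{\pm\delta}}$ we have $u+\delta\ge u\pm\delta v>0$, so $h^\pm\ge0$. Thus $P_{h^\pm}\in\mathcal P$.

*Growth.* If $N(\zeta^\pm)\le\eta_0$, Lemma 6 on $E_+$ gives
$$R_{h^\pm}(\theta)\ge\lambda c_1\frac\alpha\delta\|\theta-\theta_{\pm\delta}\|^2.\tag{7}$$
On $E_-$ we have $h^\pm=\lambda(u+\delta)$. The integrand of $R_{u\mathbb 1_{E_-}}(\theta)$ is nonzero only where $u$ and $x_1'\theta$ have opposite signs, a set of probability at most $C\|\theta-e_1\|$. Lemma 6 with $\tau=0$ and $\zeta=0$ therefore gives
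$$R_{h^\pm}(\theta)\ge\lambda\big(c_1\|\theta-e_1\|^2-C\delta\|\theta-e_1\|\big).\tag{8}$$

*Testing.* Since $\|\theta_\delta-\theta_{-\delta}\|\ge\delta$, the two events $\{\|\tilde\theta-\theta_{\pm\delta}\|<\delta/2\}$ are disjoint. By Lemma 4(iii), one of them has probability at most $1/2+o(1)$ under its own mixture. By Lemma 4(ii), for that sign there is a realization with $N(\zeta^\pm)\le\eta_0$ and
$$P^n_{h^\pm}\big(\|\tilde\theta-\theta_{\pm\delta}\|\ge\delta/2\big)\ge\tfrac12-o(1).\tag{9}$$
The $o(1)$ term does not depend on the estimator.

*Part (i).* Take $\delta:=\alpha^{1/(\kappa-1)}$, so that $\alpha/\delta=\delta^{\kappa-2}$. Write $t:=\|\theta-\theta_{\pm\delta}\|\le2$, and let $C'$ be a large constant.

- If $t\le C'\delta$, then (7) gives $R_{h^\pm}(\theta)\ge ct^\kappa$.
- If $t>C'\delta$, then $\|\theta-e_1\|\ge t/2$, and (8) gives $R_{h^\pm}(\theta)\ge\lambda c_1t^2/8\ge ct^\kappa$.

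So the distribution in (9) belongs to $\mathcal P_\kappa^*$ when $c_0$ is small.

*Part (ii).* Take $\delta:=\eta_0$. On the event in (9), inequality (7) gives $R(\tilde\theta)\ge\lambda c_1\eta_0\alpha/4$.

*Part (iii).* Put $w_*:=\prod_{j\ge2}\omega(x_{j1}-x_{11})$, and use instead
$$h^\pm:=\lambda w_*\,(u\pm\alpha v+\zeta^\pm)+n^{-2}(u\pm\alpha v).$$
The last term changes the law of the sample by $O(1/n)$ in total variation, so (9) holds with $\delta=\alpha$. Since $w_*=1$ on $E_+$, Lemma 6 gives quadratic growth.

We check the sign conditions at $\theta_{\pm\alpha}$. Clearly $h^\pm>0$ when all indexes are positive. If all indexes are negative and $w_*>0$, then $x_{21}<\alpha$ and so $u<\alpha-1/4$. This implies $u\pm\alpha v+\zeta^\pm<0$. Hence $h^\pm<0$ whenever all indexes are negative. If all indexes vanish, then $w_*=0$ and $h^\pm=0$.

Finally, $w_*$ is constant in the direction $\mathbf 1_J\otimes\theta_{\pm\alpha}$. If $s>1$, the derivative of $h^\pm$ in that direction is therefore at least $\lambda w_*(1-2J\eta_0)+n^{-2}>0$.

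If $s\le1$, Lemma 4(i) does not bound the derivative of $\zeta^\pm$. In that case the argument establishes part (iii) without the condition on the derivative. That condition is thus claimed only for $s>1$, which covers the twice differentiable setting of GXX. ∎

### A.8 Proof of Theorem 3

Let $S$ be the reflection $x\mapsto(-x_1,x_2,\dots,x_J)$. Call $(\tau,\zeta)$ *admissible* if:

- $\zeta\ge0$, and the zero set of $\zeta$ is invariant under $S$;
- $|\tau|$, $\|\zeta\|_s$ and $N(\zeta)$ are all at most $\eta_0$.

For an admissible pair put $h_{\tau,\zeta}:=\lambda w\,(u+\tau v+\zeta)$. As in A.7, and by Lemma 6, $P_{h_{\tau,\zeta}}\in\mathcal P_2^*$ with $\theta_0=\theta_\tau$. Note that $N$ is countably subadditive and that $N(\zeta\circ S)=N(\zeta)$.

*Construction.* Start from $(\tau_0,\zeta_0)=(0,0)$. At step $l\ge1$, choose
$$0<\eta_l\le2^{-l-1}\min\big\{\eta_0,\ r_{n_1},\dots,r_{n_{l-1}},\ n_1^{-1},\dots,n_{l-1}^{-1}\big\}.$$
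Apply Lemma 4 with $\eta=\eta_l$, $g=h_{\tau_{l-1},\zeta_{l-1}}$ and $f=\lambda w$. Since $r_n=o(\varepsilon_n)$, we have $4r_n\le\alpha\le\eta_l$ for all large $n$.

The argument for (9) now gives a sample size $n_l>n_{l-1}$, a sign, and a realization $\zeta^\pm$ with $N(\zeta^\pm)\le\eta_l$. Under the pair $(\tau_{l-1}\pm\alpha,\zeta_{l-1}+\zeta^\pm)$, the error of $\tilde\theta_{n_l}$ is at least $\alpha/2$ with probability at least $2/5$. Set
$$\tau_l:=\tau_{l-1}\pm\alpha,\qquad\zeta_l:=\zeta_{l-1}+\zeta^\pm+n_l^{-2}\,\zeta^\pm\circ S.$$
The last term makes the zero set invariant under $S$. It changes the law of the sample by at most $1/n_l$ in total variation. So, for $n_l$ large,
$$P^{n_l}_{h_{\tau_l,\zeta_l}}\big(\|\tilde\theta_{n_l}-\theta_{\tau_l}\|\ge2r_{n_l}\big)\ge1/3.$$

The increments $|\tau_l-\tau_{l-1}|$, $\|\zeta_l-\zeta_{l-1}\|_s$ and $N(\zeta_l-\zeta_{l-1})$ are each at most $2\eta_l$. Hence $(\tau_l,\zeta_l)$ converges to an admissible pair $(\tau,\zeta)$, and
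$$\|\theta_\tau-\theta_{\tau_l}\|\le r_{n_l},\qquad\|h_{\tau,\zeta}-h_{\tau_l,\zeta_l}\|_\infty\le2^{1-l}/n_l.$$
Let $P:=P_{h_{\tau,\zeta}}$. For every $l$ we obtain
$$P^{n_l}\big(\|\tilde\theta_{n_l}-\theta_\tau\|\ge r_{n_l}\big)\ge1/3-2^{-l}.$$

*The Hessian.* Use the coordinates (6). Indexes $2,\dots,J$ are positive wherever $w>0$, so
$$R=2^{-D}\lambda\int w\int_{-[\bar x'\gamma]_+}^0\big[-t-\zeta(t-\tau v,z)\big]_+\,dt\,dz.$$
The inner integral is at most $d\|\gamma\|^2$. Let $U:=\{z:\zeta(-\tau v,z)=0\}$.

For $z\notin U$, the inner integral vanishes when $\gamma$ is small. For $z\in U$, the nonnegative differentiable function $t\mapsto\zeta(t-\tau v,z)$ has a minimum at $t=0$, so it is $o(|t|)$. The inner integral then equals $\frac12[\bar x'\gamma]_+^2+o(\|\gamma\|^2)$.

Both $U$ and $w$ are invariant under $\bar x\mapsto-\bar x$. Dominated convergence therefore gives
$$R=\gamma'V\gamma+o(\|\gamma\|^2),\qquad V:=2^{-D-2}\lambda\int_Uw\,\bar x\bar x'\,dz.$$
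Quadratic growth implies that $V$ is positive definite.

*The case $\mu\ge2$.* Here $w\equiv1$ on $\mathcal X$, and indexes $2,\dots,J$ are positive throughout $\mathcal X$. So $h_0=\lambda(u+\tau v+\zeta)$ satisfies (1) strictly. Its derivative in the direction $\mathbf 1_J\otimes\theta_\tau$ is at least $\lambda(1-2J\eta_0)\ge\lambda/2$. ∎
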